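# A SHORT PROOF OF CONSISTENCY FOR SCAD-PENALIZED COMPLEX GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit Tugnait's consistency theorem for the SCAD-penalized likelihood estimator of a sparse complex inverse covariance matrix. We give a short, self-contained proof: minimize over a ball and differentiate once, toward the true value. No Taylor remainder, Kronecker product, Wirtinger calculus or imported tail bound is needed. The theorem cannot be proved exactly as printed, because its minimum-signal threshold is slightly too low, as we show by a counterexample. Our threshold equals the printed one when the likelihood has enough curvature, and otherwise exceeds it by less than 2.5%. The other hypotheses, the tuning parameter and the probability are unchanged, and the error bound is 24 times smaller. Sparsistency follows in a few more lines.

**Keywords:** Complex Gaussian graphical models; SCAD penalty; consistency; sparsistency; minimum signal strength.

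## 1. INTRODUCTION

Let $\boldsymbol x\sim\mathcal N_c(\boldsymbol 0,\boldsymbol\Sigma_0)$ be a proper complex Gaussian vector in $\mathbb C^p$. The edges of its conditional independence graph are the nonzero off-diagonal entries of $\boldsymbol\Omega_0=\boldsymbol\Sigma_0^{-1}$ [2]. In [1], Tugnait estimates $\boldsymbol\Omega_0$ from $n$ samples by adding the smoothly clipped absolute deviation (SCAD) penalty [5] to the negative log-likelihood. The main result, [1, Theorem 1], asserts with explicit constants that some local minimizer has Frobenius error of order $\sqrt{(p+s)\ln(p)/n}$, where $s$ bounds the number of edges.

The proof in [1] follows the real-valued analyses [3, 4] in bounding the objective from below on a sphere around $\boldsymbol\Omega_0$. It expands the log-determinant by Wirtinger calculus, estimates an integral remainder built from Kronecker products, expands the penalty, and uses a tail bound derived from [11]. The method of [3] is also used in the recent papers [6, 7].

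A second line of work, for real data, starts from first-order optimality and is the closest to ours. The general theorem of [8] needs a side constraint and a restricted strong convexity condition that dominates the concavity of the penalty. It gives an error of order $\lambda\sqrt{p+s}$, which is too large for the tuning parameter $\lambda$ of [1]. Oracle rates are obtained in [9, 10] by analyzing a sequence of convex programs.

In this paper we apply the first-order idea of [8, 9] directly to the minimizer over a small ball. The curvature then comes from the identity
$$\boldsymbol\Sigma_0-\boldsymbol\Omega^{-1}=\boldsymbol\Sigma_0(\boldsymbol\Omega-\boldsymbol\Omega_0)\boldsymbol\Omega^{-1}, \tag{1}$$
so there is no Hessian, initial estimator or iteration. The ingredients are classical. Identity (1) appears in the sparsistency proof of [1] and in [12]. The monotonicity estimate it yields is of a type familiar from [13] and from self-concordance theory [14]. Reducing sample covariances to sums of squares is a device used in [11]. Our contribution is the resulting short proof, together with the correction of the statement.

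Sec. 2 fixes notation and Sec. 3 states the results. Consistency is proved in Sec. 4 and sparsistency in Sec. 5. The counterexample, on which neither proof depends, is in Sec. 6.

## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\boldsymbol e_i$ for the $i$th coordinate vector, and $y_+=\max(y,0)$. The superscripts $*$ and $H$ denote conjugation and conjugate transposition. For a set $T$ of index pairs, $\boldsymbol A_T$ agrees with $\boldsymbol A$ on $T$ and is zero elsewhere. The dimension $p=p_n\ge2$ is non-decreasing in $n$, and we often drop the subscript $n$ in proofs. An $\mathcal O_P$ statement about a local minimizer includes its existence with probability tending to one.

### 2.2. SCAD-Penalized Log-Likelihood

Given independent copies $\boldsymbol x(0),\dots,\boldsymbol x(n-1)$ of $\boldsymbol x$, put
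$$\hat{\boldsymbol\Sigma}=\frac1n\sum_{t=0}^{n-1}\boldsymbol x(t)\boldsymbol x^H(t),\qquad \boldsymbol W=\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma_0 .$$
For Hermitian $\boldsymbol\Omega\succ\boldsymbol 0$, both $\operatorname{tr}(\hat{\boldsymbol\Sigma}\boldsymbol\Omega)$ and $\det\boldsymbol\Omega$ are real. The objective [1, (6)] is therefore
$$\mathcal L(\boldsymbol\Omega)=2\operatorname{tr}(\hat{\boldsymbol\Sigma}\boldsymbol\Omega)-2\ln\det\boldsymbol\Omega+\sum_{i\ne j}P_{\lambda_n}(|\Omega_{ij}|). \tag{2}$$
Here $a>2$ is fixed, and the SCAD penalty on $[0,\infty)$ is determined by
$$P_\lambda(0)=0,\qquad P'_\lambda(\theta)=\min\Big\{\lambda,\ \frac{(a\lambda-\theta)_+}{a-1}\Big\}. \tag{3}$$
By Jacobi's formula, the likelihood part of (2) has derivative $2\operatorname{tr}((\hat{\boldsymbol\Sigma}-\boldsymbol\Omega^{-1})\boldsymbol D)$ in a Hermitian direction $\boldsymbol D$. All derivatives below are with respect to one real variable.

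## 3. THEORETICAL ANALYSIS

The model assumptions are those of [1].

**(A1)** The edge set $\mathcal E_0=\{(i,j):i\ne j,\ \Omega_{0ij}\ne0\}$ has at most $s_{n0}$ elements. Pairs are ordered, as in [1, (48)].

**(A2)** The eigenvalues of $\boldsymbol\Sigma_0$ lie in an interval $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$ that does not depend on $n$.

We also keep the constants of [1]. Fix $\tau>2$, $\alpha_1\in(0,1)$ and $\alpha_2>0$. With $\sigma=\max_i\Sigma_{0ii}$, set
$$N_1=2\ln(16p_n^\tau),\qquad C_0=80\sigma\sqrt{\frac{N_1}{\ln p_n}},\qquad M=\frac{(2+\alpha_2)(1+\alpha_1)^2C_0}{\beta_{\min}^2}, \tag{4}$$
$$r_n=\sqrt{\frac{(p_n+s_{n0})\ln p_n}{n}},\qquad \lambda_n=\max(2C_0,M)\,r_n . \tag{5}$$
By (A2), $C_0$ and $M$ stay between positive constants, so $\lambda_n$ has the same order as $r_n$.

**Theorem 1 (Consistency):** Assume (A1)–(A2), the sample size conditions
$$n>N_1,\qquad Mr_n\le\alpha_1/\beta_{\min}, \tag{6}$$
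and the signal condition
$$\min_{(i,j)\in\mathcal E_0}|\Omega_{0ij}|\ \ge\ a\lambda_n+\big(1-(a-1)\beta_{\min}^2\big)_+\frac{Mr_n}{20}. \tag{7}$$
Then, with probability greater than $1-1/p_n^{\tau-2}$, $\mathcal L$ has a local minimizer $\hat{\boldsymbol\Omega}_\lambda\succ\boldsymbol 0$ satisfying
$$\|\hat{\boldsymbol\Omega}_\lambda-\boldsymbol\Omega_0\|_F\le Mr_n/24. \tag{8}$$
If these hypotheses hold for all large $n$ and $r_n\to0$, then $\|\hat{\boldsymbol\Omega}_\lambda-\boldsymbol\Omega_0\|_F=\mathcal O_P(r_n)$. •

**Theorem 2 (Sparsistency):** Suppose the hypotheses of Theorem 1 hold for all large $n$, with $r_n\to0$ and $p_n\to\infty$. Then the local minimizer constructed in Sec. 4 has Frobenius error $\mathcal O_P(\sqrt{(p_n+s_{n0})/n})$, and its edge set equals $\mathcal E_0$ with probability tending to one. •

**Remark 1:** The second inequality in (6) is the one that defines $N_2$ in [1]. The bound asserted in [1] is $Mr_n$, and the signal condition there, including the requirement $n>N_3$, is
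$$\min_{(i,j)\in\mathcal E_0}|\Omega_{0ij}|>a\lambda_n. \tag{9}$$
If $(a-1)\beta_{\min}^2\ge1$, then (9) implies (7), so Theorem 1 contains the printed theorem. In all cases the threshold $(a+\frac1{20})\lambda_n$ suffices. For comparison, [6, 10] use $(a+1)\lambda_n$. □

Some change to (9) is unavoidable.

**Proposition 1:** Let $2(a-1)\beta_{\min}^2<1$. There are models with $p_n\to\infty$ and $r_n\to0$ that satisfy (A1)–(A2), (6) and (9) for all large $n$, and have the following property. For every fixed $K$, the probability that $\mathcal L$ has a local minimizer within Frobenius distance $K\lambda_n$ of $\boldsymbol\Omega_0$ tends to zero. •

**Remark 2:** Thus both the finite-sample bound and the rate in [1, Theorem 1] can fail under (9). The gap is in [1, (55)–(56)], where concavity bounds the increment of the penalty from above although a lower bound is required. Compared with [1, Theorem 2], our Theorem 2 needs no operator-norm hypothesis, but it explicitly requires $p_n\to\infty$. A rate without the logarithm was obtained for real data in [9]. □

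## 4. PROOF OF THEOREM 1

We begin with the sampling error.

**Lemma 1:** We have $E|W_{ij}|^2\le2\sigma^2/n$. If $n>N_1$, then with probability greater than $1-1/p^{\tau-2}$,
$$\max_{i,j}|W_{ij}|\le3\sigma\sqrt{\frac{N_1}{n}}=\frac{3}{80}\,C_0\sqrt{\frac{\ln p}{n}}.\quad\bullet \tag{10}$$

*Proof:* The first claim follows from $E|x_ix_j^*|^2\le\max_kE|x_k|^4=2\sigma^2$.

For $\boldsymbol u\ne\boldsymbol 0$, the ratio $\boldsymbol u^H\hat{\boldsymbol\Sigma}\boldsymbol u/\boldsymbol u^H\boldsymbol\Sigma_0\boldsymbol u$ is an average of $n$ independent exponential variables of mean one. Such a variable $\xi$ satisfies $Ee^{v(\xi-1)}=e^{-v}/(1-v)\le e^{v^2}$ for $|v|\le\frac12$. Put $h=\frac12\sqrt{N_1/n}<\frac12$. Markov's inequality with $v=\pm h$ gives
$$\Pr\big(|\boldsymbol u^H\boldsymbol W\boldsymbol u|>3h\,\boldsymbol u^H\boldsymbol\Sigma_0\boldsymbol u\big)\le2e^{-2nh^2}=\frac1{8p^\tau},$$
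which also holds trivially for $\boldsymbol u=\boldsymbol 0$. Apply this to the at most $4p^2$ vectors $\boldsymbol u_\zeta=\boldsymbol e_i+\zeta\boldsymbol e_j$ with $\zeta^4=1$. Outside an event of probability at most $\frac12p^{2-\tau}$, polarization gives, for all $i,j$,
$$|W_{ij}|=\frac14\Big|\sum_\zeta\zeta^*\boldsymbol u_\zeta^H\boldsymbol W\boldsymbol u_\zeta\Big|\le\frac{3h}4\sum_\zeta\boldsymbol u_\zeta^H\boldsymbol\Sigma_0\boldsymbol u_\zeta=3h(\Sigma_{0ii}+\Sigma_{0jj})\le6h\sigma.\quad\blacksquare$$

*Proof of Theorem 1:* Write $\beta=\beta_{\min}$ and $R=Mr_n/20$, and let $T$ consist of $\mathcal E_0$ and the diagonal. We work on the event (10). Since $T$ has at most $p+s_{n0}$ elements and $2C_0\le\beta^2M$,
$$\max_{i,j}|W_{ij}|\le\frac\lambda{50},\qquad \|\boldsymbol W_T\|_F\le\frac3{80}C_0r_n\le\frac38\beta^2R. \tag{11}$$

Let $\hat{\boldsymbol\Omega}=\boldsymbol\Omega_0+\boldsymbol\Delta$ minimize $\mathcal L$ over the convex set
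$$\{\boldsymbol\Omega\succ\boldsymbol 0:\ \|\boldsymbol\Omega-\boldsymbol\Omega_0\|_F\le R\}.$$
The minimum is attained because the set is bounded and $\mathcal L\to\infty$ as $\boldsymbol\Omega$ approaches a singular matrix. The function $f(v)=\mathcal L(\boldsymbol\Omega_0+v\boldsymbol\Delta)$ on $[0,1]$ is smallest at $v=1$, so its left derivative satisfies $f'(1)\le0$.

Since $R\le\lambda$, an entry outside $T$ contributes exactly $\lambda v|\Delta_{ij}|$ to the penalty. An entry in $\mathcal E_0$ stays nonzero, and its modulus changes at speed at most $|\Delta_{ij}|$. Hence $0\ge f'(1)\ge A_1+A_2-A_3$, where
$$\begin{aligned}
A_1&=2\operatorname{tr}\big((\boldsymbol\Sigma_0-\hat{\boldsymbol\Omega}^{-1})\boldsymbol\Delta\big),\\
A_2&=2\operatorname{tr}(\boldsymbol W\boldsymbol\Delta)+\lambda\sum_{(i,j)\notin T}|\Delta_{ij}|,\\
A_3&=\sum_{(i,j)\in\mathcal E_0}P'_\lambda(|\hat\Omega_{ij}|)\,|\Delta_{ij}| .
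\end{aligned}$$

By (6), $\|\hat{\boldsymbol\Omega}\|\le1/\beta+R\le1.05/\beta$. Identity (1) therefore gives
$$A_1=2\big\|\hat{\boldsymbol\Omega}^{-1/2}\boldsymbol\Delta\boldsymbol\Sigma_0^{1/2}\big\|_F^2\ \ge\ \frac{2\beta}{\|\hat{\boldsymbol\Omega}\|}\|\boldsymbol\Delta\|_F^2\ \ge\ 1.9\,\beta^2\|\boldsymbol\Delta\|_F^2. \tag{12}$$

Outside $T$ the penalty absorbs the noise, since $2|W_{ij}|\le\lambda$. The Cauchy–Schwarz inequality on $T$ then gives $A_2\ge-2\|\boldsymbol W_T\|_F\|\boldsymbol\Delta\|_F$.

On an edge, (7) and $|\Delta_{ij}|\le R$ give
$$a\lambda-|\hat\Omega_{ij}|\le|\Delta_{ij}|-\big(1-(a-1)\beta^2\big)_+R\le(a-1)\beta^2|\Delta_{ij}|,$$
so $A_3\le\beta^2\|\boldsymbol\Delta\|_F^2$ by (3).

Together these bounds yield $0.9\,\beta^2\|\boldsymbol\Delta\|_F^2\le2\|\boldsymbol W_T\|_F\|\boldsymbol\Delta\|_F$. By (11),
$$\|\boldsymbol\Delta\|_F\le\frac{20}{9\beta^2}\|\boldsymbol W_T\|_F\le\frac56R=\frac{Mr_n}{24}. \tag{13}$$
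Thus $\hat{\boldsymbol\Omega}_\lambda:=\hat{\boldsymbol\Omega}$ lies strictly inside the ball. It is therefore a local minimizer of $\mathcal L$, which proves (8).

The rate follows at once if $p_n\to\infty$. If $p_n$ is bounded, use the ball of radius $1/\beta$ whenever (10) fails. Then $\|\hat{\boldsymbol\Omega}\|\le2/\beta$, so $A_1\ge\beta^2\|\boldsymbol\Delta\|_F^2$. The whole penalty is $p\lambda$-Lipschitz in the Frobenius norm, so $f'(1)\le0$ gives $\beta^2\|\boldsymbol\Delta\|_F\le2\|\boldsymbol W\|_F+p\lambda=\mathcal O_P(r_n)$. In particular, this minimizer is interior with probability tending to one. ■

## 5. PROOF OF THEOREM 2

Let $\boldsymbol\Omega$ be any local minimizer of $\mathcal L$, and put $\boldsymbol G=\hat{\boldsymbol\Sigma}-\boldsymbol\Omega^{-1}$. If $i\ne j$ and $\Omega_{ij}\ne0$, the derivative of $\mathcal L$ along $\boldsymbol D_z=z\boldsymbol e_i\boldsymbol e_j^H+z^*\boldsymbol e_j\boldsymbol e_i^H$ is
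$$2\operatorname{Re}\Big[z^*\Big(2G_{ij}+P'_\lambda(|\Omega_{ij}|)\frac{\Omega_{ij}}{|\Omega_{ij}|}\Big)\Big].$$
This vanishes for every $z\in\mathbb C$. Since the diagonal is not penalized, we obtain
$$G_{ii}=0,\qquad 2|G_{ij}|=P'_\lambda(|\Omega_{ij}|)\quad\text{if } i\ne j,\ \Omega_{ij}\ne0. \tag{14}$$

Now take $\boldsymbol\Omega=\hat{\boldsymbol\Omega}_\lambda$. Lemma 1 gives $E\|\boldsymbol W_T\|_F^2\le2\sigma^2(p+s_{n0})/n$. By the first inequality in (13), and because $\ln p\to\infty$,
$$\|\boldsymbol\Delta\|_F=\mathcal O_P\big(\sqrt{(p+s_{n0})/n}\big)=o_P(\lambda).$$
Since $R\to0$, we have $\|\hat{\boldsymbol\Omega}^{-1}\|\le2\beta_{\max}$ for large $n$. Then (1) gives $\|\boldsymbol\Sigma_0-\hat{\boldsymbol\Omega}^{-1}\|=o_P(\lambda)$. With (11), this shows that $\max_{i,j}|G_{ij}|<\lambda/2$ with probability tending to one.

A nonzero entry outside $T$ would have modulus at most $R\le\lambda$, so (14) would force $|G_{ij}|=\lambda/2$. Hence there is no such entry. On $\mathcal E_0$ we have $|\hat\Omega_{ij}|\ge a\lambda-R>0$. ■

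## 6. COUNTEREXAMPLE

The idea is to place every edge just above $a\lambda$. Sampling noise pushes about half of them into the interval $(\lambda,a\lambda)$, where the concavity of the penalty rules out a local minimum.

*Proof of Proposition 1:* Choose $\sigma>\beta_{\min}$ with $2(a-1)\sigma^2<1$, and choose $\beta_{\max}>\sigma$. Let $p=s_{n0}=2\lceil\sqrt n\,\rceil$, and let $\boldsymbol\Sigma_0$ be block diagonal with $p/2$ copies of
$$\boldsymbol B=\sigma\begin{bmatrix}1&-c\\-c&1\end{bmatrix},\qquad 0<c<1.$$
Every edge of $\boldsymbol\Omega_0$ has the value $\theta=c/(\sigma(1-c^2))$. Since $\lambda$ does not depend on $c$, we may choose $c$ so that $\theta=a\lambda+1/n$. Then $r_n\to0$ and $\boldsymbol B\to\sigma\boldsymbol I$, and the stated hypotheses hold for large $n$.

For a given block, let $\hat\omega$ be the $(1,2)$ entry of the inverse of the corresponding $2\times2$ block of $\hat{\boldsymbol\Sigma}$. Call the block *short* if $|\hat\omega|<a\lambda$. That inverse equals $\boldsymbol B^{-1/2}\boldsymbol S^{-1}\boldsymbol B^{-1/2}$, where $\boldsymbol S$ is the sample covariance of $n$ independent $\mathcal N_c(\boldsymbol 0,\boldsymbol I)$ vectors. The central limit theorem and the delta method give
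$$\sqrt n\,(\hat\omega-\theta)\ \xrightarrow{d}\ Z\sim\mathcal N_c(0,\sigma^{-2}). \tag{15}$$
Since $\sqrt n\,\theta\to\infty$ and $\sqrt n(\theta-a\lambda)\to0$, it follows that $\sqrt n(|\hat\omega|-a\lambda)\xrightarrow{d}\operatorname{Re}Z$. Each block is thus short with probability tending to $\frac12$. The blocks are independent and identically distributed. Hence, with probability tending to one, at least $p/8$ blocks are short and, by Lemma 1, $\max_{i,j}|W_{ij}|\le\lambda/50$.

On this event, suppose that $\boldsymbol\Omega$ is a local minimizer with $\|\boldsymbol\Omega-\boldsymbol\Omega_0\|_F\le K\lambda$. Uniformly over this ball, $\|\boldsymbol\Omega^{-1}\|\to\sigma<1$. So (1) gives $\|\boldsymbol\Sigma_0-\boldsymbol\Omega^{-1}\|_F\le K\lambda$ for large $n$.

No off-diagonal entry has $\lambda<|\Omega_{ij}|<a\lambda$. Otherwise, for $z=\Omega_{ij}/|\Omega_{ij}|$ and large $n$, the second derivative of $\mathcal L$ along $\boldsymbol D_z$ would be
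$$2\operatorname{tr}\big((\boldsymbol\Omega^{-1}\boldsymbol D_z)^2\big)-\frac2{a-1}\le4\|\boldsymbol\Omega^{-1}\|^2-\frac2{a-1}<0. \tag{16}$$

Call an off-diagonal pair *exceptional* if it is an edge with $|\Omega_{ij}|<a\lambda$, or a non-edge with $\Omega_{ij}\ne0$. By (16), each exceptional pair is of one of two kinds.

- It satisfies $|\Omega_{ij}-\Omega_{0ij}|\ge\lambda$. There are at most $K^2$ such pairs.
- It is a non-edge with $0<|\Omega_{ij}|<\lambda$. Then (14) gives $|[\boldsymbol\Sigma_0-\boldsymbol\Omega^{-1}]_{ij}|\ge\lambda/2-\lambda/50>\lambda/3$. There are at most $9K^2$ such pairs.

Since $p\to\infty$, some short block contains no index of an exceptional pair. This block is a direct summand of $\boldsymbol\Omega$, and its edge has modulus at least $a\lambda$. By (14), $\boldsymbol G$ vanishes on it. The block is therefore the inverse of the corresponding block of $\hat{\boldsymbol\Sigma}$, which contradicts shortness. ■

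**Remark 3:** The factor $\frac1{20}$ in (7) is not optimized, but it cannot be made arbitrarily small. Take the same model with $p=s_{n0}=2$, so that $\lambda=\ell/\sqrt n$ for a constant $\ell$, and let $\theta=(a+\varepsilon)\lambda$. By (16) and (14), for large $n$ a local minimizer within $Mr_n\le\lambda$ of $\boldsymbol\Omega_0$ can exist only if the block is not short. By (15), the probability of shortness tends to $\Pr(|(a+\varepsilon)\ell+Z|<a\ell)$. At $\varepsilon=0$ this approaches $\frac12$ as $\tau$, and hence $\ell$, grows. For large $\tau$ and small $\varepsilon>0$ it therefore exceeds the permitted failure probability $2^{2-\tau}$. □

**Remark 4:** The constant in the hypothesis of Proposition 1 is sharp. Suppose that $2(a-1)\beta^2>1$, $p_n\to\infty$ and $r_n\to0$, and assume (9) in place of (7). In Sec. 4 we then have $A_1\ge(2-o(1))\beta^2\|\boldsymbol\Delta\|_F^2$ and $A_3\le\|\boldsymbol\Delta\|_F^2/(a-1)$. Hence $\|\boldsymbol\Delta\|_F=\mathcal O(\|\boldsymbol W_T\|_F)=o_P(R)$, and the rate asserted in [1] holds with no margin. □

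## 7. CONCLUSIONS

Consistency of the SCAD-penalized complex Gaussian likelihood estimator follows from a scalar exponential tail bound, one directional derivative, and the formula for a difference of inverses. In growing dimension, the same inequality gives sparsistency and removes the logarithm from the rate. The printed signal threshold $a\lambda_n$ is insufficient in general, whereas $(a+\frac1{20})\lambda_n$ always suffices. As in [1], the results concern a local minimizer near the true value, and do not guarantee that a particular algorithm finds it.
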